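# Bad Values, Good Order: The Exact Robust Region of Thompson Sampling with Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for misspecified linear bandits usually constrain the numerical values of the rewards, and they are only sufficient. We ask whether the success of a standard algorithm can depend on the ranking of the arms alone. For linear Thompson sampling with an intercept, two further features and any number of arms, we show that it does. Regret is almost surely sublinear if and only if the rewards are unimodal around the polygon formed by the features. It is then almost surely logarithmic, with an explicit constant that does not involve the misspecification error. In particular, a quadratic model optimizes every single-peaked response with distinct values. No other polynomial degree has this property, short of one that interpolates all arms.

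## 1 INTRODUCTION

A learner tuning a dose or a price often fits a parabola to the observed rewards, without believing that the response is a parabola. Banerjee and Gopalan [2026] identify one way in which such a learner can succeed. They call an instance *robust* if its weighted least squares fit has the correct greedy arm under every sampling distribution, and they prove sublinear regret for ε-greedy and LinUCB on such instances. Robustness is a system of linear inequalities on the reward values. As they point out, the set on which a particular algorithm succeeds may be much larger.

This leads to our question: can good behavior be independent of the values altogether? That is, are there low-dimensional features for which the success of an unmodified linear bandit algorithm is decided by the *order* of the rewards?

**Contribution and Organization of the Paper.** Section 2 defines unimodal instances. Section 3 shows that, with three features including an intercept, they form exactly the no-regret region of Thompson sampling. To our knowledge, this is the first exact description of that region for a nontrivial misspecified linear model with arbitrarily many arms. Section 4 constructs traps in every dimension and shows that quadratics are exceptional among polynomial models. Section 5 shows that the logarithmic rate does not carry over to expected regret. Proofs are in the appendices.

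**Related Work.** Earlier results fall into two groups. The *first* concerns misspecified linear bandits, where worst-case regret is linear [Lattimore et al., 2020]. Sublinear regret is known when errors are small relative to gaps [Zhang et al., 2023, Liu et al., 2024, 2025], and on robust instances. With our features, every robust instance is unimodal, while unimodality is preserved by any increasing transformation of the rewards.

The *second* concerns long-run dynamics under a wrong model. Dai et al. [2026] classify Thompson sampling with two arms and two candidate models, and give sufficient stability conditions for finite model classes. Our traps are self-confirming outcomes in the sense of Esponda and Pouzo [2016]. The idea that a wrong model can succeed by being fitted locally appears in Besbes and Zeevi [2015], who use designed price perturbations and smooth demand. Here the algorithm keeps all its data, and locality has to be proved. Ordering conditions for a different method, policy gradient, appear in Mei et al. [2023].

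Algorithms for unimodal bandits [Combes and Proutière, 2014, Wang, 2026] are given the structure explicitly. Almost sure regret constants for tabular Thompson sampling are due to Fan and Glynn [2022].

**Illustrative Examples.** Take five arms with $\boldsymbol\mu=(0,9,10,11,1)$.

*Example 1: a quadratic model.* Let $\varphi_i=(1,i,i^2)$. The parabola through the first three rewards predicts $3$ for the best arm and makes arm 3 greedy, so the instance is not robust. While Thompson sampling stays at arm 3, however, its exploration goes to arms 2 and 4. The misleading data from arm 1 are eventually outweighed, and arm 4 is found almost surely.

*Example 2: a cubic model.* Add the feature $i^3$, which improves the approximation. Now, with positive probability, the algorithm stays at arm 3 forever and explores only arms 1, 2 and 5. This follows from Theorem 4.1, because $10-4+9>\sqrt{10^2+4^2+9^2}$.

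## 2 UNIMODAL INSTANCES

**Problem Setting and Notation.** There are $K$ arms with features $\varphi_i=(1,x_i)$ spanning $\mathbb R^d$, collected in $\boldsymbol\Phi$. Unless stated otherwise, the $x_i$ are the distinct vertices of a polytope $P$. A function on the arms is *affine* if it lies in the range of $\boldsymbol\Phi$. A *basis* is a set of $d$ arms with independent features.

The mean vector $\boldsymbol\mu\in\mathbb R^K$ has distinct entries and is otherwise arbitrary. The $m$-th pull of arm $i$ returns $\mu_i+\xi_{i,m}$, where the $\xi_{i,m}$ are independent, centered and uniformly sub-Gaussian.

Linear Thompson sampling [Agrawal and Goyal, 2013] starts with a fixed finite list of forced pulls whose features span $\mathbb R^d$. After $t$ rounds, let $n_t(i)$ be the number of pulls of arm $i$, let $V_t=\sum_i n_t(i)\varphi_i\varphi_i^\top$, and let $\widehat\theta_t$ be the least squares estimate. For a fixed $\nu>0$, the algorithm draws
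$$\widetilde\theta_t\sim\mathcal N(\widehat\theta_t,\nu^2V_t^{-1})\quad\text{and pulls}\quad A_{t+1}=\operatorname*{argmax}_i\varphi_i^\top\widetilde\theta_t .$$
Write $\mathrm{Regret}(T)=\sum_{t\le T}(\max_i\mu_i-\mu_{A_t})$.

**Definition 2.1** (*No-Regret Region*)**.** $\mathcal T(\boldsymbol\Phi)$ is the set of instances on which $\mathrm{Regret}(T)/T\to0$ almost surely.

**Definition 2.2** (*Unimodal Instance*)**.** Two arms are *neighbors* if they are joined by an edge of $P$. An arm is a *local maximum* if its mean exceeds those of all its neighbors. An instance is *unimodal* if it has exactly one local maximum.

Our analysis uses the oracle estimate of Banerjee and Gopalan [2026].

**Definition 2.3** (*Oracle Fit*)**.** For counts $n$ whose support spans $\mathbb R^d$, the *oracle fit* is the affine function $f$ minimizing $\sum_i n(i)(f(i)-\mu_i)^2$. We write $f_t$ for the fit with counts $n_t$, and $v_t=\max_i f_t(i)$.

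When $d=3$, we number the arms cyclically around the polygon $P$. Any three arms form a basis, and for $i\notin\{j-1,j,j+1\}$,
$$\varphi_i-\varphi_j=A(\varphi_{j+1}-\varphi_j)+B(\varphi_{j-1}-\varphi_j)\quad\text{for some }A,B>0.\tag{1}$$
Hence the fit through a local maximum and its two neighbors makes that arm greedy. In particular, robust instances are unimodal.

## 3 THE EXACT NO-REGRET REGION

**Theorem 3.1.** *Let $d=3$. The following hold for every $\nu>0$ and every forced initialization.*

*(i) If $\boldsymbol\mu$ is unimodal with best arm $k$, then almost surely only $k-1$, $k$ and $k+1$ are pulled infinitely often, and*
$$\lim_{T\to\infty}\frac{\mathrm{Regret}(T)}{\log T}=\frac{2\nu^2}{\mu_k-\mu_{k-1}}+\frac{2\nu^2}{\mu_k-\mu_{k+1}} .$$

*(ii) Otherwise, $\liminf_T\mathrm{Regret}(T)/T>0$ with positive probability.*

*Thus $\mathcal T(\boldsymbol\Phi)$ is exactly the set of unimodal instances.*

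The limit does not depend on $K$, the shape of the polygon or the misspecification error. For Gaussian noise of variance $\nu^2$, it is the Gaussian form of the constant in the expected-regret benchmark of Combes and Proutière [2014].

The main difficulty is to exclude perpetual cycling, since the fit and the sampling distribution keep changing each other. Robustness forbids ties at the top of any oracle fit. Unimodality gives the next weakest property: it forbids triple ties.

**Lemma 3.2.** *If $d=3$ and $\boldsymbol\mu$ is unimodal, there is $\gamma>0$ such that the third largest value of every oracle fit is at least $\gamma$ below its largest value.*

So only two arms compete at a time. We track the fitted value of one of them when the fit is constrained at the other. This quantity is monotone under pulls of either arm, which lets us prove that $v_t$ converges. A comparison of Gaussian tails then confines exploration to the neighbors of the limiting arm.

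## 4 EXISTENCE OF TRAPS

The following criterion holds in every dimension. It places no condition on the rewards outside one basis.

**Theorem 4.1.** *Let $S$ be a basis, let $j$ be the best arm in $S$, and put $\Delta_l=\mu_j-\mu_l$. For $i\notin S$, write $\varphi_i=\sum_{l\in S}\alpha_{il}\varphi_l$. Suppose that*
$$\sum_{l\in S}\alpha_{il}\Delta_l>\Big(\sum_{l\in S}\alpha_{il}^2\Delta_l^2\Big)^{1/2}\quad\text{for all }i\notin S.\tag{2}$$
*Then, with positive probability, no arm outside $S$ is pulled after the forced phase, and $\liminf_t n_t(j)/t\ge1/2$.*

For arms at real points $z_1<\dots<z_K$, call $\boldsymbol\mu$ *single-peaked* if it increases up to its maximum and decreases afterwards.

**Theorem 4.2.** *Let $\varphi_i=(1,z_i,\dots,z_i^p)$ with $1\le p\le K-2$. Then $\mathcal T(\boldsymbol\Phi)$ contains every single-peaked instance if and only if $p=2$.*

The general obstruction is geometric. Recall that $P$ is *simple* if every vertex has exactly $d-1$ neighbors.

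**Theorem 4.3.** *If $P$ is simple, every instance in $\mathcal T(\boldsymbol\Phi)$ is unimodal. If $P$ is not simple, some unimodal instance lies outside $\mathcal T(\boldsymbol\Phi)$. Consequently, if $K>d$ and any $d$ arms form a basis, then $\mathcal T(\boldsymbol\Phi)$ is the set of unimodal instances if and only if $d=3$.*

## 5 EXPECTED REGRET

By bounded convergence, Theorem 3.1(i) gives $\mathbb E\,\mathrm{Regret}(T)=o(T)$. Little more is true in general. Let $\log^{(r)}$ denote the $r$-fold iterated logarithm.

**Proposition 5.1.** *Let $\varphi_i=(1,i,i^2)$ and $\mu_i=1-3^{-i}$, with one forced pull of each of the arms $1,2,3$. If $r\ge1$ and $K\ge2r+6$, then $\mathbb E\,\mathrm{Regret}(T)\ge T/\log^{(r)}T$ for all large $T$.*

## 6 DISCUSSION AND LIMITATIONS

With three features, the ranking of the arms decides whether Thompson sampling succeeds, and the reward values decide how long it takes.

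First, our positive result is asymptotic, and Proposition 5.1 shows that the transient can be extremely long. Second, we have not determined whether unimodality suffices on simple polytopes of higher dimension, such as hypercubes, where many arms can tie. Third, the proof uses the exploration pattern of Thompson sampling, so it does not cover LinUCB or ε-greedy. Finally, we exclude the measure-zero set of instances with repeated means.

## A Proof of Theorem 3.1

**Conventions for all appendices.** Almost surely there is $Q<\infty$ with $|\sum_{s\le m}\xi_{i,s}|\le Qm^{2/3}$ for all $i,m$. We condition on such a noise table, so only the algorithm's Gaussian draws remain random. Constants may depend on $\boldsymbol\Phi,\boldsymbol\mu,\nu,Q$ and the forced pulls.

Write $\widehat f=\boldsymbol\Phi\widehat\theta$, $\widetilde f=\boldsymbol\Phi\widetilde\theta$ and $G(i,j)=\varphi_i^\top V^{-1}\varphi_j$. Let $\pi_t(i)$ be the conditional probability that $A_{t+1}=i$. The normal equations are
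$$\sum_i n(i)\,\ell(i)\,(\mu_i-f(i))=0\quad\text{for every affine }\ell.\tag{3}$$

Part (ii) of the theorem follows from the first assertion of Theorem 4.3, since polygons are simple. In the rest of this appendix, $d=3$ and $\boldsymbol\mu$ is unimodal.

### A.1 Properties of Oracle Fits

Let $N$ be the total count of all arms except the two most pulled. It is nondecreasing in time, and at least $1$ after the forced phase.

**Lemma A.1.** *Uniformly over counts with $N\ge1$:*

*(a) For distinct $i,j,l$, we have $n(i)|f(i)-\mu_i|\le C\sum_{m\notin\{i,j,l\}}n(m)$. In particular, $n(i)|f(i)-\mu_i|\le CN$.*

*(b) If pulls are added only on a set $S$ of at most two arms, the new fit $f'$ satisfies $\|f'-f\|_\infty\le C\max_{i\in S}|f'(i)-f(i)|$.*

*(c) $|G(i,j)|\le CG(i,i)\le C'/(n(i)+N)$. One pull changes $f$ by $O(1/N)$, and $\|\widehat f-f\|_\infty=O(N^{-1/3})$.*

*(d) Every sequence of counts has a subsequence on which $f$ converges, each $n(i)/N$ converges in $[0,\infty]$, and $NV^{-1}\to\Gamma$. The set $H=\{i:n(i)/N\to\infty\}$ has at most two elements, $f(i)\to\mu_i$ on $H$, and $\ker\Gamma=\operatorname{span}\{\varphi_i:i\in H\}$.*

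*Proof.* Fits are uniformly bounded by Lemma D.1. For (a), use (3) with $\ell(i)=1$ and $\ell(j)=\ell(l)=0$. Then choose the triple to contain the two most pulled arms.

Suppose $V\theta\in\operatorname{span}\{\varphi_i:i\in S\}$. Then $\ell=\boldsymbol\Phi\theta$ minimizes $\sum_m n(m)\ell(m)^2$ among affine functions with the same values on $S$. It is therefore the limit of fits to the data $\ell\mathbf 1_S$ as the weights on $S$ tend to infinity. Lemma D.1 gives $\|\ell\|_\infty\le C\max_S|\ell|$. Applied to $f'-f$ and to $G(i,\cdot)$, this proves (b) and the first inequality of (c).

The third largest count is at least $N/K$, so $V\succeq NI/C$. Also $G(i,i)\le1/n(i)$. These give the second inequality of (c). A pull of $a$ changes $f$ by
$$G(\cdot,a)\,\frac{\mu_a-f(a)}{1+G(a,a)},\tag{4}$$
and $|\widehat f(j)-f(j)|\le\sum_i|G(i,j)|\,Qn(i)^{2/3}$. This completes (c).

In (d), the subsequence exists by compactness. Only the two most pulled arms can have counts above $N$, so $|H|\le2$. For $i\in H$, part (a) gives $f(i)\to\mu_i$, and $NG(i,i)\le N/n(i)\to0$. If $\psi$ is outside the stated span, choose $\theta$ orthogonal to that span with $\psi^\top\theta=1$. Then $N\psi^\top V^{-1}\psi\ge N/(\theta^\top V\theta)$, which is bounded away from zero. □

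*Proof of Lemma 3.2.* If the lemma fails, some sequence of fits converges to an affine function with equal values at three vertices, hence to a constant $c$.

Every component of a superlevel set of $\boldsymbol\mu$ contains a local maximum, so these sets are arcs of the polygon. There is therefore an affine $\ell$ with $\operatorname{sign}\ell(i)=\operatorname{sign}(\mu_i-c)$ for all $i$. Its zero line separates the arcs $\{\mu_i>c\}$ and $\{\mu_i<c\}$, and passes through the vertex with $\mu_i=c$ if there is one.

For $f$ close enough to $c$, all terms in (3) are nonnegative and at least one is positive, a contradiction. □

For distinct arms $a,b$, define
$$\rho_{ab}=\frac{G(a,b)}{G(b,b)},\qquad h_{ab}(y)=f(a)+\rho_{ab}\,(y-f(b)).$$
Thus $h_{ab}(y)$ is the value at $a$ of the least squares fit constrained to equal $y$ at $b$. By Lemma A.1(c), $|\rho_{ab}|\le C$.

**Lemma A.2.** *(a) A pull of $b$ leaves the function $h_{ab}$ unchanged. A pull of $a$ replaces it by $(1-\lambda)h_{ab}+\lambda\mu_a$, where $\lambda\in(0,1)$ does not depend on $y$.*

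*(b) There is $\kappa\in(0,1)$ such that $|f(a)-f(b)|\le\kappa$ implies $\min(\rho_{ab},\rho_{ba})\le1-\kappa$.*

*Proof.* (a) A pull of $b$ adds a constant to the constrained objective. A pull of $a$ is a rank-one least squares update on the constraint plane. It has $\lambda=g/(1+g)$, where $g=G(a,a)-G(a,b)^2/G(b,b)>0$.

(b) Otherwise, for some pair there is a sequence with $f(a)-f(b)\to0$ and both slopes at least $1-o(1)$. For $\psi=\varphi_a-\varphi_b$,
$$0\le\psi^\top V^{-1}\psi=G(a,a)(1-\rho_{ba})+G(b,b)(1-\rho_{ab})\le o(1/N).$$
By Lemma A.1(d), $\psi$ lies in the span of the features in $H$. Since $\psi\ne0$ has first coordinate zero, $H=\{i,l\}$ has two elements and $\psi=\lambda(\varphi_i-\varphi_l)$ with $\lambda\ne0$. Then $f(a)-f(b)\to\lambda(\mu_i-\mu_l)\ne0$, a contradiction. □

### A.2 Where Thompson Sampling Explores

Call arm $i$ *near* at time $t$ if $f_t(i)\ge v_t-N_t^{-1/4}$. Call time $t$ a *rest at $j$* if $j$ is near and $n_t(j)\ge\exp(N_t^{1/4})$. At a rest, Lemma A.1(a) gives $v_t=\mu_j+o(1)$ as $N_t\to\infty$. So $j$ is unique when $N_t$ is large.

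The pull $A_{t+1}$ is *regular* in either of two cases:

- $t$ is not a rest, and $A_{t+1}$ is near at time $t$;
- $t$ is a rest at $j$, and $A_{t+1}\in\{j-1,j,j+1\}$.

**Lemma A.3.** *Almost surely $N_t\to\infty$. For all large $n$, the expected number of irregular pulls made at times with $N_t\ge n$ is at most $3K/n$.*

*Proof.* If $N_t$ is bounded, the set $I$ of arms pulled infinitely often has at most two elements. Fix $i\notin I$ and an affine $\ell$ vanishing on $I$ with $\ell(i)=1$. Then $G_t(i,i)\ge1/\sum_m n_t(m)\ell(m)^2$ is bounded away from zero. Meanwhile $\widehat f_t$ is bounded, and the variances on $I$ tend to zero. So the probability of pulling outside $I$ stays bounded away from zero, contradicting Lemma D.2.

By Lemma D.3, it remains to show that for large $N$,
$$\mathbb P(\text{next pull is irregular})\le\sum_i\frac{\pi(i)}{(n(i)+N)^2}.\tag{5}$$

*Outside a rest.* An irregular pull requires $\|\widetilde f-f\|_\infty>N^{-1/4}/2$. By Lemma A.1(c), this has probability at most $2Ke^{-\sqrt N/C}$. Near arms thus have total probability at least $1/2$, and their counts are below $\exp(N^{1/4})$. The right side of (5) is at least $\frac18\exp(-2N^{1/4})$, which suffices.

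*At a rest.* Suppose (5) fails along a sequence of rests at $j$ with $N\to\infty$. Pass to the subsequence of Lemma A.1(d), for which $j\in H$. For $i\ne j$, put
$$\psi_i=\varphi_i-\varphi_j,\qquad g_i=\lim(f(j)-f(i))\ge0,\qquad s(\psi)=\nu\sqrt{\psi^\top\Gamma\psi},\qquad \zeta_i=\frac{g_i}{s(\psi_i)}.$$
Any three features are independent, so $s(\psi_i)=0$ exactly when $i\in H$. In that case $g_i=\mu_j-\mu_i>0$, and we set $\zeta_i=\infty$. Gaussian tail bounds give
$$N^{-1}\log\mathbb P\big(\widetilde f(i)>\widetilde f(j)\big)\to-\zeta_i^2/2.$$
Let $\zeta=\min(\zeta_{j-1},\zeta_{j+1})$, which is finite because $|H|\le2$.

We claim that $\zeta_i>\zeta$ for $i\notin\{j-1,j,j+1\}$. By (1) and Lemma 3.2, $g_i=Ag_{j+1}+Bg_{j-1}>0$. This settles the cases $\zeta=0$ and $i\in H$. In the remaining cases,
$$g_i\ge\zeta\big(As(\psi_{j+1})+Bs(\psi_{j-1})\big)\ge\zeta s(\psi_i),$$
and one of the inequalities is strict:

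- If a neighbor of $j$ lies in $H$, the first is strict.
- If $H=\{j\}$, then $s$ is a Euclidean norm on the span of $\psi_{j\pm1}$, so the second is strict.
- If $H=\{j,l\}$ with $l$ not a neighbor, then on that span $s$ is the absolute value of a linear form vanishing at $\psi_l$. By (1), this form has opposite signs at $\psi_{j\pm1}$, so the second is strict.

For some $\eta>0$, the arms other than $j$ that are non-neighbors or belong to $H$ therefore have total probability at most $e^{-N(\zeta^2/2+\eta)}$. On the other hand, $1-\pi(j)\ge e^{-N(\zeta^2/2+o(1))}$. So some neighbor outside $H$ has probability at least $e^{-N(\zeta^2/2+o(1))}$, and its count is $O(N)$. Thus (5) eventually holds, a contradiction. □

### A.3 Convergence

**Lemma A.4.** *If $N_t\to\infty$ and all but finitely many pulls are regular, the arms pulled infinitely often are exactly the best arm and its two neighbors.*

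*Proof.* The argument is deterministic. Below, $o(1)$ terms on an interval tend to zero uniformly as its left endpoint tends to infinity. A time $q$ is a *switch* if $A_q\ne A_{q+1}$. If both of these pulls are near, both arms have fitted value $v_q+o(1)$ at time $q$.

**Step 1: a thin band involves only two arms.** There is $w>0$ with the following property. If $s$ is large, the pulls $A_{s+1},\dots,A_t$ are near, and $v$ stays in an interval of length $2w$ on $[s,t]$, then these pulls use only the two arms with the largest values of $f_s$.

Suppose this holds through time $u<t$. Split $[s,u]$ at its first and last interior switches, if any, into at most three pieces. Every arm pulled in a piece has value $v+o(1)$ at both ends of that piece. Lemma A.1(b) gives $\|f_u-f_s\|_\infty\le6Cw+o(1)$. For small $w$, Lemma 3.2 shows that all other arms are still at least $\gamma/2$ below $v_u$. None of them is pulled next, which completes the induction.

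**Step 2: a rest is remembered.** Suppose $r$ is a rest at $j$, there is no rest in $(r,t]$, and $v$ stays in an interval of length $2w$ on $[r,t]$. Then
$$f_t(j)=\mu_j+o(1).\tag{6}$$
Indeed, $j$ is one of the two leading arms at time $r+1$. Let $b$ be the other. By Step 1, only $j$ and $b$ are pulled after time $r+1$. Let $l$ be the most pulled arm outside $\{j,b\}$ at time $r$. Since $n_r(j)>N_r$, the set $\{j,b,l\}$ contains the two most pulled arms at that time. Lemma A.1(a) gives $|f_t(j)-\mu_j|\le C(N_r+1)/n_r(j)=o(1)$.

**Step 3: $v_t$ converges.** Suppose not, and let $v^+=\limsup v_t$. Choose $c\in(\liminf v_t,v^+)$ such that $v^+-c\le w$ and no $\mu_i$ lies in $[c,v^+)$. Put $\delta=(v^+-c)/2$. Since $v$ moves in vanishing steps, there are arbitrarily late intervals $[s,t]$ with
$$v_s=c+o(1),\qquad v_t=c+o(1),\qquad c\le v\le v^++o(1)\text{ on }[s,t],\qquad\max_{[s,t]}v\ge c+\delta .$$
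A late interval of this kind contains no rest. Its last rest would be at an arm $j$ with $\mu_j=v^+$, and (6) would contradict $v_t=c+o(1)$. So by Step 1, only two arms are pulled in it.

Between switches, the value of the pulled arm moves monotonically toward its mean by (4), and equals $v+o(1)$. Hence there is a switch $q^*$ with $y^*:=v_{q^*}\ge c+\delta-o(1)$. Let $q_1$ be the first switch, and put $y_1=v_{q_1}$. We claim that the two arms can be named $a,b$ so that
$$\mu_a\ge v^+\quad\text{and}\quad\rho_{ab}\le1-\kappa\text{ at time }q_1.\tag{7}$$

*Case $y_1\ge c+\delta/2$.* Let $a$ be the arm pulled before $q_1$. Its value rises from $c+o(1)$ to $y_1+o(1)$. So $\mu_a>c$, and hence $\mu_a\ge v^+$. The value of $b$ starts at most at $c+o(1)$ and also reaches $y_1+o(1)$. Throughout this period $f(b)=h_{ba}(f(a))$ with $h_{ba}$ unchanged, so $\rho_{ba}\ge1-o(1)$. Lemma A.2(b) gives (7).

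*Case $y_1<c+\delta/2$.* Use Lemma A.2(b) to name the arms so that $\rho_{ab}\le1-\kappa$ at time $q_1$. Then $h_{ab}(y^*)\le y^*-\kappa\delta/2+o(1)$ at time $q_1$, while $h_{ab}(y^*)=y^*+o(1)$ at time $q^*$. This quantity moves only toward $\mu_a$, so $\mu_a\ge y^*-o(1)>c$. Again (7) holds.

By Lemma A.2(a), further pulls of $a$ or $b$ multiply $\rho_{ab}$ by factors in $(0,1]$. So $\rho_{ab}\le1-\kappa$ at time $q^*$ too, and at that time
$$h_{ab}(c)\ge y^*-(1-\kappa)(y^*-c)-o(1)\ge c+\kappa\delta-o(1).$$
Since $\mu_a\ge c+2\delta$, the last lower bound persists until time $t$.

Let $u$ be the last time in $[q^*,t]$ with $f_u(b)\ge c$. Either $u=t$ or $f_{u+1}(b)<c$, and in both cases $f_u(b)=c+o(1)$. Therefore
$$f_u(a)=h_{ab}(f_u(b))\ge c+\kappa\delta-o(1).$$
The next pull changes this value by $o(1)$. After that $f(b)<c$, so $b$ is not near as long as $f(a)\ge c+\kappa\delta/2$. Pulls of $a$ move $f(a)$ toward $\mu_a$. Hence $f_t(a)\ge c+\kappa\delta-o(1)$, contradicting $v_t=c+o(1)$.

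**Step 4: identifying the limit.** There are infinitely many rests. Otherwise Step 1 would eventually confine all pulls to two arms, and $N_t$ would be bounded. So $\lim v_t=\mu_j$ for some $j$, and all late rests are at $j$. By Step 2, $f_t(j)\to\mu_j$.

By Lemma 3.2 and (1), the values of all non-neighbors of $j$ eventually stay a fixed amount below $v_t$. They are not near, so all late pulls lie in $\{j-1,j,j+1\}$. Since $N_t\to\infty$, all three arms are pulled infinitely often. Lemma A.1(a) now gives $f_t(j\pm1)\to\mu_{j\pm1}$. Thus $\mu_{j\pm1}\le\lim v_t=\mu_j$. So $j$ is a local maximum, and therefore the best arm. □

### A.4 The Regret Constant

By Lemmas A.3 and A.4, almost surely Lemma D.4 applies along the trajectory with $S=\{k-1,k,k+1\}$. By (1), the interpolant on $S$ has unique maximizer $k$. Hence $\pi_t(k)\to1$, and $n_t(k)/t\to1$ by Lemma D.2.

Fix a neighbor $l$ of $k$, and put $\Delta_l=\mu_k-\mu_l$ and $\beta=\Delta_l^2/(2\nu^2)$. Since $n_t(l)=o(n_t(k))$,
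$$\pi_t(l)\le\mathbb P\big(\widetilde f(l)\ge\widetilde f(k)\big)\le e^{-(\beta-o(1))n_t(l)}.$$
For small $\epsilon$, (1) shows that on the event $B_l$ of Lemma D.4 every non-neighbor has a smaller sampled value than $k$. So $l$ is pulled on $B_l$. Letting $\epsilon\to0$ gives $\pi_t(l)=e^{-(\beta+o(1))n_t(l)}$.

Put $X_t=\sum_{s<t}\pi_s(l)$. Lemma D.2 gives $X_t\sim n_t(l)\to\infty$, so $X_{t+1}-X_t=e^{-(\beta+o(1))X_t}$. For each small $\epsilon>0$, the increments of $e^{(\beta+\epsilon)X_t}$ are eventually at least $1$, and those of $e^{(\beta-\epsilon)X_t}$ are eventually at most $1$. Hence $n_t(l)\sim(\log t)/\beta$. Summing $\Delta_l n_T(l)$ over the two neighbors proves part (i). □

## B Proofs of Theorems in Section 4

*Proof of Theorem 4.1.* Fix $L\ge1$ large, and then $n$ large. Consider states in which no arm outside $S$ has been pulled since the forced phase, all counts on $S$ are at least $n$, and
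$$W:=n(j)-L\sum_{l\in S\setminus\{j\}}n(l)\ge0.$$
Let $\zeta^2=\min_{l\in S\setminus\{j\}}\Delta_l^2n(l)/\nu^2$, attained at $l_0$. For $i\notin S$, Lemma D.4 shows that $\widetilde f(j)-\widetilde f(i)$ has mean $\sum_l\alpha_{il}\Delta_l+o(1)$ as $n\to\infty$. Its variance is at most
$$\zeta^{-2}\Big(\sum_l\alpha_{il}^2\Delta_l^2+C/L\Big).$$
By (2), for large $L$ there is $\eta>0$ such that a pull outside $S$ has probability at most $Ke^{-(1+2\eta)\zeta^2/2}$.

For small $\epsilon$, Lemma D.4 also gives $\mathbb P(B_{l_0})\ge e^{-(1+\eta)\zeta^2/2}$. On that event $l_0$ has the largest sampled value in $S$. So $\pi(l_0)\ge\frac12e^{-(1+\eta)\zeta^2/2}$ for large $n$, and
$$\sum_{i\notin S}\pi(i)\le\frac{\pi(l_0)}{n(l_0)^2}.$$
By Lemma D.3, the probability of ever leaving these states through a pull outside $S$ is at most $3K/n$.

In these states $\pi(j)\to1$ uniformly as $n\to\infty$. So $W$ has bounded increments with conditional mean at least $1/2$. If $W$ starts at $n$ or more, Azuma's inequality and a union bound over time show that the probability of leaving through $W<0$ tends to zero as $n\to\infty$.

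Each vertex has an open normal cone, so every finite continuation of the forced phase has positive probability. We can therefore reach such a state with $W\ge n$. With positive probability the process then stays in these states forever, which proves the theorem. □

*Proof of Theorem 4.2.* For $p=2$, consecutive points are neighbors on the polygon. Single-peaked instances are thus unimodal, and Theorem 3.1(i) applies. For $p=1$, only the two endpoints are pulled after the forced phase, so an interior peak causes linear regret.

For $p\ge3$, take $S=\{1,\dots,p,K\}$ and $j=p$, and let $q(z)=(z-z_p)^2(z_K-z)$. Set
$$\mu_l=-q(z_l)\ \ (l\le p),\qquad\mu_i=i\ \ (p<i<K),\qquad\mu_K=-M.$$
For large $M$, these means are distinct and single-peaked, and arm $j$ is suboptimal.

Fix $p<i<K$. The Lagrange coefficient $\alpha_{iK}=\prod_{l\le p}\frac{z_i-z_l}{z_K-z_l}$ is positive. The polynomial $q$ has degree at most $p$ and vanishes at $z_p$ and $z_K$. So the left side of (2) equals $\alpha_{iK}M+q(z_i)$, where $q(z_i)>0$. The right side is $\alpha_{iK}M+O(1/M)$. Theorem 4.1 therefore applies for large $M$. □

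*Proof of Theorem 4.3.* Suppose $P$ is simple and $j$ is a suboptimal local maximum. Let $S$ consist of $j$ and its neighbors. For $i\notin S$, the coefficients $\alpha_{il}$ with $l\ne j$ are nonnegative, and at least two are positive. Thus (2) holds, and $\boldsymbol\mu\notin\mathcal T(\boldsymbol\Phi)$.

Now suppose some vertex $j$ has more than $d-1$ neighbors. Put $\psi_i=x_i-x_j$ for $i\ne j$. No two of these vectors are parallel. Choose faces $\{0\}=F_0\subset F_1\subset\dots\subset F_{d-1}$ of the cone they generate, with $\dim F_r=r$.

We select arms $l_1,\dots,l_{d-1}$ in turn. At stage $r$, extend $\psi_{l_1},\dots,\psi_{l_{r-1}}$ by any vector of $F_r\setminus F_{r-1}$. Each $\psi_i\in F_r\setminus F_{r-1}$ then has coordinates $(u_1,\dots,u_r)$ with $u_r>0$. Choose $l_r$ among these arms to minimize $(u_{r-1},\dots,u_1)/u_r$ lexicographically.

Let $S=\{j,l_1,\dots,l_{d-1}\}$. By this choice, for $i\notin S$ the vector $\psi_i$ has at least two nonzero coordinates in the basis $(\psi_{l_r})$, and the two with the highest indices are positive. Take $\Delta_{l_r}=M^r$. For large $M$, the left side of (2) is positive. The difference between the squares of the two sides is a sum of cross terms, dominated by the product of those two positive terms. So (2) holds.

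Let $g$ be the affine function with $g(j)=0$ and $g(l_r)=-M^r$. By (2), its unique maximizer is $j$, and its values are distinct for large $M$. Choose a neighbor $k\notin S$ of $j$. Let $\boldsymbol\mu=g$, except that $\mu_k=1$. Every vertex other than $j$ has a neighbor with a larger value of $g$, so $k$ is the only local maximum of $\boldsymbol\mu$. Nevertheless, Theorem 4.1 gives linear regret with positive probability.

Finally, if any $d$ arms form a basis, then $P$ is simplicial. A simple and simplicial polytope is a polygon or a simplex, and $K>d$ excludes the simplex. Together with Theorem 3.1(i), this proves the last assertion. □

## C Proof of Proposition 5.1

Consider the parabola through arms $a<b<c$, and put $p=b-a$ and $q=c-b$. Its derivatives at $(a+b)/2$ and $(b+c)/2$ are the chord slopes
$$s_1=3^{-b}\,\frac{3^p-1}{p}\ge2p\,3^{-b},\qquad 0<s_2=3^{-b}\,\frac{1-3^{-q}}{q}\le\tfrac23\,3^{-b}.$$
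So it is concave, and its peak exceeds $(b+c)/2$ by
$$\frac{p+q}{2}\cdot\frac{s_2}{s_1-s_2}\le\frac{p+q}{4p}\le\frac q2 .$$
The peak thus lies in $[5/2,c]$. By Lemma D.1, if only the arms $1,\dots,F$ have been pulled and $N$ is large, all near arms lie in $\{2,\dots,F\}$.

Fix $Q$ so that the noise bound of Appendix A holds with probability at least $1/2$. During the first $3n$ rounds, $\widehat\theta$ is bounded and $I/C\preceq V\preceq CnI$ after the forced phase. So each arm has probability at least $e^{-Cn}$ in each of these rounds. With probability at least $e^{-C'n^2}$, the first $3n$ pulls therefore consist of $n$ pulls of each of the arms $1,2,3$. Given this, Lemma A.3 and its proof show that for large $n$ all later pulls are regular with probability at least $1/2$.

On this event, an arm beyond the current range $\{1,\dots,F\}$ can be pulled only at a rest at $F$, and it must be $F+1$. For $F\ge3$, let $m_F$ be the count of arm $F$ at that moment, and put $m_1=m_2=n$. At that moment $N$ is at least the third largest count, and $m_F>N$. Hence $N\ge\min(m_{F-2},m_{F-1})$, and
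$$m_F\ge E\big(\min(m_{F-2},m_{F-1})\big),\qquad\text{where }E(x)=\exp(x^{1/4}).$$
Since $K\ge2r+6$, arm $K$ is not pulled during the first $E^{(r+2)}(n)$ rounds.

For large $x$ we have $E(x^5)\ge(e^x)^5$. So $n=\lceil(\log^{(r+2)}T)^5\rceil$ gives $E^{(r+2)}(n)\ge T$. For all large $T$, it follows that
$$\mathbb E\,\mathrm{Regret}(T)\ge T\exp\big(-C(\log^{(r+2)}T)^{10}\big)\ge T/\log^{(r)}T.\qquad\square$$

## D Technical Lemmas

**Lemma D.1** (Forsgren, 1996)**.** *For nonnegative weights whose support spans $\mathbb R^d$, the weighted least squares fit to $y\in\mathbb R^K$ is a convex combination of the interpolants of $y$ on the bases contained in that support. In particular, its sup norm is at most $C\|y\|_\infty$, where $C$ depends only on $\boldsymbol\Phi$.*

**Lemma D.2** (Lévy; see Williams, 1991, Section 12.15)**.** *Consider adapted events with conditional probabilities $p_t$ given the past. Almost surely, only finitely many occur if $\sum_t p_t<\infty$. Otherwise, the number occurring by time $t$ is asymptotic to $\sum_{s\le t}p_s$.*

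**Lemma D.3** (Counting)**.** *Let $n\ge1$ be an integer. Suppose that, given the past, an event in round $t+1$ has probability at most $\sum_i\pi_t(i)\max(n_t(i),n)^{-2}$. Then, from any starting state, the expected number of these events is at most $3K/n$.*

*Proof.* In expectation we may replace $\pi_t(i)$ by $\mathbf 1\{A_{t+1}=i\}$. Each arm is pulled at most once at each value of its count. The total is thus at most $K\sum_{m\ge0}\max(m,n)^{-2}\le3K/n$. □

**Lemma D.4** (Sampling on One Basis)**.** *Let $S$ be a basis with best arm $j$, and put $\Delta_l=\mu_j-\mu_l$. Fix the counts outside $S$, and let $\min_{l\in S}n(l)\to\infty$. Then $\widetilde f|_S$ has mean $\boldsymbol\mu_S+o(1)$ and covariance at most $\nu^2\operatorname{diag}(1/n(l))$. For fixed $\epsilon>0$ and $l\in S\setminus\{j\}$, the event*
$$B_l=\big\{\widetilde f(l)-\mu_j\in[2\epsilon,3\epsilon],\ \ |\widetilde f(m)-\mu_m|\le\epsilon\text{ for all }m\in S\setminus\{l\}\big\}$$
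*eventually has probability at least $\exp\big(-(\Delta_l+3\epsilon)^2n(l)/(2\nu^2)\big)$.*

*Proof.* Use the values on $S$ as coordinates. Then $V=D+V_0$, where $D=\operatorname{diag}(n(l))$ and $V_0\succeq0$ is fixed. This gives the covariance bound. The mean differs from the vector of empirical means on $S$ by $V^{-1}$ times a bounded vector, so it tends to $\boldsymbol\mu_S$.

Also $D\preceq V\preceq(1+\eta)D$ with $\eta\to0$. The density is therefore at least $(1+\eta)^{-d/2}$ times that of independent Gaussians with the same means and variances $\nu^2/((1+\eta)n(m))$. Under that product law, the conditions on $m\ne l$ hold with probability tending to one. The condition on $l$ has probability $\exp\big(-(1+o(1))(\Delta_l+2\epsilon)^2n(l)/(2\nu^2)\big)$. □
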